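\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\nm}[1]{\|#1\|_1}

\title{Link Delay Estimation via Expander Graphs:\\ The Full Expansion Range and the Optimal Error Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link delays can be estimated from end-to-end measurements by $l_1$ minimization when the routing matrix comes from a $(2k,d,\epsilon)$-expander. Firooz and Roy gave an error bound for $\epsilon\le 1/4$, in the worst case for one congested link and on average for $k$ of them. We prove a worst-case bound for every $k$ and every $\epsilon<1/2$: the error is at most $1+(1-2\epsilon)^{-2}$ times the total delay outside the $k$ slowest links. No estimator can reach $\epsilon=1/2$. We then show that the best possible factor converges, as $k\to\infty$, to $1+\sqrt{1-8\epsilon^2(1-\epsilon)}/(1-2\epsilon)^2$, and we find the corresponding limit for every ratio between $k$ and the size of the expanding sets. These results use the nonnegativity of delays. For vectors of arbitrary sign, we prove stable recovery for all $k$ when $\epsilon\le 2/7$, and for large $k$ when $\epsilon<(2\sqrt2-1)/6\approx0.3047$.
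\end{abstract}

\section{Introduction}\label{S:Intro}

An operator who wants to know the delay on each link of a network can often measure only the delay along paths between boundary nodes. Recovering the former from the latter is a basic task of network tomography. With $n$ links and $r$ fixed paths, the measurements are
\begin{equation}\label{E:model}
\by=\bR\bx ,
\end{equation}
where $\bR$ is the binary $r\times n$ routing matrix and $\bx\ge\mathbf 0$ is the vector of link delays. Usually $r<n$, so one relies on the fact that few links are congested. That is, the quantity
\[
\sigma_k(\bx)=\min_{|S|\le k}\nm{\bx_{S^c}}
\]
is small for a small $k$. We seek an estimate $\bx'$ with
\begin{equation}\label{E:goal}
\nm{\bx-\bx'}\le C\,\sigma_k(\bx),
\end{equation}
where $C$ does not depend on the size of the network. This requires at least the following property.

\begin{definition}
A matrix $\bR$ is $k$-identifiable if distinct nonnegative vectors with at most $k$ nonzero entries always give distinct measurements.
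\end{definition}

Bounds of the form \eqref{E:goal} are known when $\bR$ comes from an $(s,d,\epsilon)$-expander (Definition \ref{D:exp}). The earlier work falls into two groups.

\begin{itemize}
\item \textbf{Vectors of Arbitrary Sign:} Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS} proved \eqref{E:goal} for $l_1$ minimization with $s=2k$, $\epsilon<1/6$ and $C=2(1-2\epsilon)/(1-6\epsilon)$. Firooz and Roy \cite[Theorems 1 and 3]{FR} allowed $\epsilon\le1/4$, with
\begin{equation}\label{E:f}
C=f(\epsilon)=\frac{2(1+2\epsilon)}{1-2\epsilon}.
\end{equation}
For $k>1$ their statement is an expectation over the location of the congested links. A different route goes through coding theory. For $\epsilon<1/3$ and $\epsilon d$ an integer, linear programming (LP) decoding corrects $\frac{1-3\epsilon}{1-2\epsilon}(s-1)$ errors \cite{FMSSW,Vid}, and such guarantees carry over to $l_1$ minimization \cite{DSV}. When $s=2k$, this reaches $k$ only if $\epsilon<1/4$.

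\item \textbf{Nonnegative Vectors:} Khajehnejad et al.\ \cite{KDXH} and Wang, Xu and Tang \cite{WXT} studied when a sparse vector is the only nonnegative solution of \eqref{E:model}. Petersen, Bah and Jung \cite[Corollary 3.6]{PBJ} proved a noise-robust form of \eqref{E:goal} for $s=2k$ and $\epsilon<1/6$. Closest to our range is the work of Chandar, Shah and Wornell \cite{CSW}, who analyzed message passing on biregular expanders with any $\epsilon<1/2$. They obtained exact recovery for $k<(1-\epsilon)s$. For $k<(1-2\epsilon)s$ they obtained \eqref{E:goal} with $C=1+d_R/(1-2\epsilon)$, where $d_R$ is the number of ones in a row. This factor is of order $n/k$ for the usual choice of parameters.
\end{itemize}

To our knowledge, no constant independent of the dimensions and degrees was known for $1/3\le\epsilon<1/2$, and the best constant had not been determined even for small $\epsilon$.

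\subsection{Contributions and Organization}

We use the same estimator as \cite{FR}. Our main result, Theorem \ref{T:main}, strengthens the error bound of \cite{FR} for delay vectors in three ways. It holds for every placement of the $k$ congested links. It holds for all $\epsilon<1/2$, which is the largest possible range. Finally, its constant is smaller than $f(\epsilon)$ throughout $0<\epsilon\le1/4$, and we identify the optimal constant in the limit of large $k$.

Theorems \ref{T:general}--\ref{T:sharp} treat an arbitrary $s$. They allow measurement noise, characterize exactly the triples $(s,k,\epsilon)$ for which a finite constant exists, and give the limit of the optimal constant for every ratio $s/k$ above the threshold $4\epsilon$. Theorem \ref{T:signed} shows that $1/4$ can be exceeded with $s=2k$ even without nonnegativity.

Section \ref{S:graph} sets up the graph model. Section \ref{S:results} states the results, Section \ref{S:eval} compares the constants, and Section \ref{S:concl} concludes. All proofs are in the Appendix.

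\emph{Notations}: matrices and vectors are set in bold. The vector $\bx_S$ agrees with $\bx$ on $S$ and vanishes on the complement $S^c$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, applied entrywise to vectors. The numbers $k\ge1$ and $s\ge2$ are integers, and throughout
\[
\delta=1-2\epsilon .
\]

\section{The Bipartite Graph of a Routing Matrix}\label{S:graph}

We view $\bR$ as the bi-adjacency matrix of a bipartite graph with the links (columns) on the left and the paths (rows) on the right. A row $P$ is identified with the set of columns in which it has a one. For a set $\Phi$ of columns, $N(\Phi)$ is the set of rows that meet $\Phi$.

Suppose that every column has exactly $d\ge1$ ones. Counting the ones in the columns of $\Phi$ gives
\begin{equation}\label{E:def}
d|\Phi|-|N(\Phi)|=\sum_P\big(|P\cap\Phi|-1\big)_+ .
\end{equation}
The estimator under study is the linear program
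\begin{equation}\label{E:LP}
\min\nm{\bx'}\quad\text{s.t.}\quad\bR\bx'=\by .
\end{equation}
Adding the constraints shows that every feasible $\bx'$ has $\sum_ix'_i=\sum_ix_i$. If $\bx\ge\mathbf0$, it follows that $\nm{\bx'}\ge\nm{\bx}$, with equality exactly when $\bx'\ge\mathbf0$. Thus \emph{for a delay vector $\bx$, the solutions of \eqref{E:LP} are exactly the nonnegative feasible vectors}, although no sign constraint is imposed. This role of constant column sums is well known \cite{KDXH,WXT}.

\section{Expander Graphs and Delay Estimation}\label{S:results}

\subsection{Expander Graphs}

\begin{definition}\label{D:exp}
A binary matrix $\bR$ with $d$ ones in each column is an $(s,d,\epsilon)$-expander if $|N(\Phi)|\ge(1-\epsilon)d|\Phi|$ for every set $\Phi$ of at most $s$ columns.
\end{definition}

\begin{definition}
$K(s,k,\epsilon)$ is the least $C$ such that \eqref{E:goal} holds for all $(s,d,\epsilon)$-expanders of any size and degree, all $\bx\ge\mathbf0$, and all solutions $\bx'$ of \eqref{E:LP} with $\by=\bR\bx$. It is $\infty$ if there is no such $C$.
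\end{definition}

The usual null space argument compares the $k$ largest entries of the error vector with all the others. For delays, it is enough to compare the $k$ largest entries of one sign with the entries of the opposite sign. The next lemma makes this comparison.

\begin{lemma}\label{L:key}
Let $\bR$ be an $(s,d,\epsilon)$-expander with $0<\epsilon<1/2$. For an integer $1\le j\le s/2$, put
\begin{equation}\label{E:gamma}
m=\frac{\epsilon s}{s-j},\qquad
\gamma=\max\left\{\frac{mk}{j},\ \frac{(1-\epsilon)m}{\delta+\epsilon m}\right\}.
\end{equation}
Then, for every $\bw\in\mathbb R^n$ and every $S$ with $|S|\le k$,
\begin{equation}\label{E:key}
\nm{(\bw_+)_S}\le\gamma\nm{\bw_-}+\frac{\gamma}{md}\nm{(\bR\bw)_+}.
\end{equation}
\end{lemma}
\emph{Proof}: see Appendix.

Here $\epsilon<m\le2\epsilon<1$, so the second term of the maximum is always below $1$. Hence $\gamma<1$ if and only if $\epsilon sk<j(s-j)$.

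\subsection{Expansion of Sets of Size $2k$}

We first state the outcome under the hypothesis used in \cite{BGIKS,FR}.

\begin{theorem}\label{T:main}
Let $0<\epsilon<1/2$ and let $\bR$ be a $(2k,d,\epsilon)$-expander. For every delay vector $\bx\ge\mathbf0$, every solution $\bx'$ of \eqref{E:LP} with $\by=\bR\bx$ satisfies
\begin{equation}\label{E:main}
\nm{\bx-\bx'}\le\left(1+\frac1{(1-2\epsilon)^2}\right)\sigma_k(\bx).
\end{equation}
Moreover, the optimal constant satisfies
\begin{equation}\label{E:limit}
\lim_{k\to\infty}K(2k,k,\epsilon)=1+\frac{\sqrt{1-8\epsilon^2(1-\epsilon)}}{(1-2\epsilon)^2}.
\end{equation}
\end{theorem}
\emph{Proof}: see Appendix.

Since $f(\epsilon)-(1+\delta^{-2})=(1-\delta)(3\delta-1)/\delta^2$, the constant in \eqref{E:main} is smaller than $f(\epsilon)$ for $0<\epsilon<1/3$. Also $\sigma_k(\bx)\le\nm{\bx_{S^c}}$ for every set $S$ of at most $k$ congested links. Taking expectations in \eqref{E:main} therefore gives the average bound of \cite[Theorem 3]{FR}, for any distribution of $S$.

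\emph{On the Regularity Condition}: Theorem 4 of \cite{FR} asserts recovery whenever the links of each degree form an expander on their own. We keep a common degree because that condition is not sufficient for $k=2$. With the two paths $\{l_1,l_3\}$ and $\{l_2,l_3\}$, both degree classes expand perfectly. Yet $(1,1,0)$ and $(0,0,1)$ give the same measurements.

\subsection{Expansion of Sets of Any Size}

The next bound covers every $s$, and it does not require the measurements to match exactly.

\begin{theorem}\label{T:general}
In the setting of Lemma \ref{L:key}, suppose that $\epsilon sk<j(s-j)$. Then all $\bx,\bx'\ge\mathbf0$ satisfy
\begin{equation}\label{E:general}
\nm{\bx-\bx'}\le\frac{2}{1-\gamma}\left(\sigma_k(\bx)+\frac{\gamma}{md}\nm{\bR(\bx-\bx')}\right).
\end{equation}
In particular, $K(s,k,\epsilon)\le2/(1-\gamma)$.
\end{theorem}
\emph{Proof}: see Appendix.

If $\by=\bR\bx+\mathbf e$ and $\bx'$ minimizes $\nm{\bR\bx'-\by}$ over $\bx'\ge\mathbf0$, then $\nm{\bR(\bx-\bx')}\le2\nm{\mathbf e}$. So with $s=2k$ and $j=k$, Theorem \ref{T:general} extends the range of the guarantee in \cite{PBJ} from $\epsilon<1/6$ to $\epsilon<1/2$.

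The hypothesis of Theorem \ref{T:general} is weakest at $j=\lfloor s/2\rfloor$. There it is also necessary.

\begin{theorem}\label{T:ident}
For $\epsilon>0$, the following are equivalent:
\begin{enumerate}
\item $K(s,k,\epsilon)<\infty$;
\item for every $d$, every $(s,d,\epsilon)$-expander is $k$-identifiable;
\item $\epsilon<1/2$ and $\epsilon sk<\lfloor s^2/4\rfloor$.
\end{enumerate}
When 3) fails, 2) fails for the routing matrix of a star network.
\end{theorem}
\emph{Proof}: see Appendix.

Thus about $s/(4\epsilon)$ congested links can be handled, and no estimator can guarantee more. This exceeds the range $(1-\epsilon)s$ of \cite{CSW}. It parallels the distance bound of about $s/(2\epsilon)$ for expander codes due to Chen, Cheng, Li and Ouyang \cite{CCLO}.

The constant in Theorem \ref{T:general} is asymptotically optimal as well.

\begin{theorem}\label{T:sharp}
Fix $0<\epsilon<1/2$ and a real number $\lambda>4\epsilon$, and put
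\begin{equation}\label{E:gstar}
\gamma_*=\min_{\epsilon<m\le2\epsilon}\max\left\{\frac{m^2}{\lambda(m-\epsilon)},\ \frac{(1-\epsilon)m}{\delta+\epsilon m}\right\}.
\end{equation}
Then $\gamma_*<1$, and $K(s,k,\epsilon)\to2/(1-\gamma_*)$ whenever $k\to\infty$ and $s/k\to\lambda$.
\end{theorem}
\emph{Proof}: see Appendix.

The lower bound comes from explicit expanders in which a few very large delays coexist with many equal small ones. It shows that no better constant follows from expansion alone. We do not claim that the rows of these particular matrices can be laid out as simple paths in a network.

\subsection{Vectors of Arbitrary Sign}

Some link attributes have no fixed sign, such as the change in delay between two measurement rounds. For these we have the following.

\begin{theorem}\label{T:signed}
Let $\bR$ be a $(2k,d,\epsilon)$-expander with $\epsilon>0$ and
\[
\Delta:=1-\frac{(1+6\epsilon)^2}{8}-\frac{2}{27k}>0 .
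\]
For every $\bx\in\mathbb R^n$, every solution $\bx'$ of \eqref{E:LP} with $\by=\bR\bx$ satisfies
\[
\nm{\bx-\bx'}\le\frac{8(1-2\epsilon)}{\Delta}\,\sigma_k(\bx).
\]
\end{theorem}
\emph{Proof}: see Appendix.

The condition $\Delta>0$ holds for all $k$ if $\epsilon\le2/7$, for $k\ge4$ if $\epsilon\le0.3$, and for all large $k$ if $\epsilon<(2\sqrt2-1)/6$. We do not claim that this range or this constant is optimal.

\section{Evaluation of the Bounds}\label{S:eval}

Table \ref{Tab} evaluates the constants for delay vectors when $s=2k$. At $\epsilon=1/4$, the average-case factor $6$ of \cite{FR} becomes a worst-case factor $5$, and the optimal factor tends to $1+\sqrt{10}$. As $\epsilon\to1/2$, the limit \eqref{E:limit} grows like $\delta^{-3/2}$, because $1-8\epsilon^2(1-\epsilon)=\delta+\delta^2-\delta^3$.

\begin{table}[h]
\centering
\caption{The constant $C$ in \eqref{E:goal} for $(2k,d,\epsilon)$-expanders. A dash means that the result does not apply.}
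\label{Tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\epsilon$ & $1/10$ & $1/6$ & $1/4$ & $1/3$ & $2/5$ & $9/20$\\ \hline\hline
Worst case \cite{BGIKS,PBJ} & 4 & -- & -- & -- & -- & --\\ \hline
On average for $k>1$ \cite{FR} & 3 & 4 & 6 & -- & -- & --\\ \hline
Worst case, every $k$, Eq.\ \eqref{E:main} & 2.56 & 3.25 & 5 & 10 & 26 & 101\\ \hline
Optimal as $k\to\infty$, Eq.\ \eqref{E:limit} & 2.51 & 3.03 & 4.16 & 6.74 & 13.04 & 34.02\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{S:concl}

Whenever the expansion parameters force $k$-identifiability, they also force stable delay estimation by $l_1$ minimization, with a constant independent of the network size. For $(2k,d,\epsilon)$-expanders this happens exactly when $\epsilon<1/2$, and the optimal constant has the limit \eqref{E:limit}. We have not determined the exact value of $K(s,k,\epsilon)$ for fixed $k$, nor the exact threshold on $\epsilon$ for vectors of arbitrary sign.

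\appendices
\section{Proofs of Theorems}

Proofs of the statements in Section \ref{S:results} end with $\blacksquare$, and those of the two auxiliary lemmas end with $\square$. For a given $\bw\in\mathbb R^n$ we write
\[
\bu=\bw_+,\qquad\bv=\bw_-,\qquad\eta_\pm=\frac1d\nm{(\bR\bw)_\pm}.
\]

\medskip
Proof of \emph{Lemma} \ref{L:key}: we first record how the positive and negative entries of $\bw$ cancel, as a weighted graph on the columns. The construction applies the classical greedy rule for transportation problems in each row.

\begin{lemma}\label{L:flow}
Let $\bR$ be an $(s,d,\epsilon)$-expander and $\bw\in\mathbb R^n$. There are numbers $a_{il}=a_{li}\ge0$ and $f_{il}=f_{li}\ge0$, equal to zero unless $w_iw_l<0$, with the following properties.
\begin{itemize}
\item[(a)] $f_{il}\le a_{il}\min\{|w_i|,|w_l|\}$.
\item[(b)] The remainders $\xi_i=|w_i|-\sum_lf_{il}$ are nonnegative, with $\sum_{w_i>0}\xi_i=\eta_+$ and $\sum_{w_i<0}\xi_i=\eta_-$.
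\item[(c)] $a(\Phi):=\sum_{\{i,l\}\subset\Phi}a_{il}\le\epsilon|\Phi|$ whenever $|\Phi|\le s$. The sum is over unordered pairs.
\end{itemize}
\end{lemma}

\emph{Proof}: treat each row $P$ separately. Give each $i\in P$ a stock of $|w_i|$. While two indices $i,l\in P$ with $w_iw_l<0$ both have positive stock, choose such a pair and subtract the smaller stock from both. At the end, the stock left on positive indices totals $((\bR\bw)_P)_+$, and that on negative indices totals $((\bR\bw)_P)_-$.

Each step exhausts an index, which is never chosen again in that row. Hence no pair is repeated, and the chosen pairs form a forest on $P$. Indeed, both ends of the earliest pair of a cycle would have to be chosen again.

Let $d\,a_{il}$ be the number of rows in which $\{i,l\}$ is chosen, and let $d\,f_{il}$ be the sum of the amounts subtracted in those steps. Each amount is at most $\min\{|w_i|,|w_l|\}$, which gives (a). Each index lies in $d$ rows, so $d\,\xi_i$ is its total leftover stock, which gives (b). A forest on $P$ has at most $(|P\cap\Phi|-1)_+$ edges inside $\Phi$. Summing over the rows and using \eqref{E:def} gives (c). \hfill$\square$

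For a set $H$ and $l\notin H$, put $a(H,l)=\sum_{i\in H}a_{il}$. We need two averaged forms of (c). The first uses a polytope decomposition of the kind that Cai and Zhang \cite{CZ} used for restricted isometry bounds. The second is a level-set form of the collision count in \cite{BGIKS}.

\begin{lemma}\label{L:avg}
The weights of Lemma \ref{L:flow} satisfy the following.
\begin{itemize}
\item[(i)] Let $b\ge0$ be an integer with $|H|+b\le s$, and let $\theta\ge0$. If $0\le g_l\le\theta$ for $l\notin H$ and $\sum_{l\notin H}g_l\le b\theta$, then
\[
\theta\,a(H)+\sum_{l\notin H}a(H,l)g_l\le\epsilon\Big(\theta|H|+\sum_{l\notin H}g_l\Big).
\]
\item[(ii)] If $\bz\ge\mathbf0$ has at most $s$ nonzero entries, then $\sum_{\{i,l\}}a_{il}\min\{z_i,z_l\}\le\epsilon\nm{\bz}$.
\end{itemize}
\end{lemma}

\emph{Proof}: in (i), the case $\theta=0$ is trivial, so scale to $\theta=1$. Both sides are affine in $(g_l)$. As $b$ is an integer, the vertices of the allowed polytope are indicators of sets $T\subset H^c$ with $|T|\le b$. At such a vertex the left side is at most $a(H\cup T)\le\epsilon(|H|+|T|)$. For (ii), apply (c) to $\{i:z_i>t\}$ and integrate over $t>0$. \hfill$\square$

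We now prove \eqref{E:key} in three steps.

\textbf{Step 1: choice of thresholds.} The function $W(\theta)=\sum_l\min\{v_l,\theta\}$ is continuous, concave and bounded on $[0,\infty)$, with $W(0)=0$. For integers $0\le h<s$ let
\[
\theta_h=\max\{\theta\ge0:\ W(\theta)\ge(s-h)\theta\},
\]
and put $\theta_s=\infty$. This sequence is nondecreasing. For $h<s$ we have $W(\theta)\ge(s-h)\theta$ on $[0,\theta_h]$ and $W(\theta)\le(s-h)\theta$ on $[\theta_h,\infty)$. Also, fewer than $s-h$ entries of $\bv$ exceed $\theta_h$, since otherwise $\theta_h$ could be increased.

Let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the entries of $\bu$, followed by zeros. Let $h$ be the least integer in $[j,s]$ with $u_{(h+1)}\le\theta_h$, and put $b=s-h$. Define $\theta$ and $\tau$ as follows.
\begin{itemize}
\item If $h=j$, let $\theta=\theta_j$ and $\tau=u_{(j+1)}$. Then $W(\theta)=b\theta$.
\item If $h>j$, let $\theta=\tau=\min\{u_{(h)},\theta_h\}$. By minimality $u_{(h)}>\theta_{h-1}$, so $\theta_{h-1}\le\theta\le\theta_h$. Hence $b\theta\le W(\theta)\le(b+1)\theta$.
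\end{itemize}
In both cases at most $b$ entries of $\bv$ exceed $\theta$. With $\omega=W(\theta)-b\theta$, in both cases we also have
\begin{equation}\label{E:facts}
u_{(h+1)}\le\tau\le u_{(h)},\qquad\tau\le\theta,\qquad0\le\omega\le(h-j)\theta=(h-j)\tau .
\end{equation}

\textbf{Step 2: two bounds on the cancellation.} Let $H$ index the positive entries among $u_{(1)},\dots,u_{(h)}$, and put
\[
U=\sum_i(u_i-\tau)_+,\qquad V=\sum_l(v_l-\theta)_+=\nm{\bv}-b\theta-\omega .
\]
By \eqref{E:facts}, $\nm{\bu_H}=U+h\tau$. With $F_l=\sum_{i\in H}f_{il}$, Lemma \ref{L:flow}(b) gives
\begin{equation}\label{E:lowerF}
U+h\tau-\eta_+\le\sum_lF_l .
\end{equation}
In this step $l$ ranges over the support of $\bv$, outside which $F_l=0$.

Choose $g_l=\theta$ when $v_l>\theta$, and $g_l\in[0,v_l]$ otherwise, in such a way that $\sum_lg_l=b\theta$. This is possible because at most $b$ entries exceed $\theta$ and $W(\theta)\ge b\theta$. Then $\sum_{v_l\le\theta}(v_l-g_l)=\omega$, and Lemma \ref{L:avg}(i) gives $\sum_la(H,l)g_l\le\epsilon s\theta$.

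By Lemma \ref{L:flow}(a) and (b), $F_l\le\min\{a(H,l),1\}\,v_l$. Splitting $v_l$ as $g_l+(v_l-g_l)$, we get
\begin{equation}\label{E:F1}
F_l\le a(H,l)g_l+(v_l-g_l).
\end{equation}
Summing over $l$ yields the first bound,
\begin{equation}\label{E:B1}
\sum_lF_l\le\epsilon s\theta+\omega+V .
\end{equation}

Next let $z_i=(|w_i|-\theta)_+$ for all $i$. By Step 1, $\bz$ has at most $h+b=s$ nonzero entries and $\nm{\bz}\le U+V$. If $v_l>\theta$ and $i\in H$, then $\min\{u_i,v_l\}\le g_l+\min\{z_i,z_l\}$. Hence, for such $l$,
\[
F_l\le a(H,l)g_l+\sum_{i\in H}a_{il}\min\{z_i,z_l\}.
\]
Use this when $v_l>\theta$ and \eqref{E:F1} otherwise. Lemma \ref{L:avg}(ii) then yields the second bound,
\begin{equation}\label{E:B2}
\sum_lF_l\le\epsilon s\theta+\omega+\epsilon(U+V).
\end{equation}

\textbf{Step 3: combination.} Let $c=(1-m)/(1-\epsilon)\in(0,1)$. Then $1-c+c\epsilon=m$, and $\beta:=1-c\epsilon=(\delta+\epsilon m)/(1-\epsilon)$. Add $1-c$ times \eqref{E:B1} to $c$ times \eqref{E:B2}, and use \eqref{E:lowerF} and $\epsilon s=m(s-j)$:
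\begin{align*}
\beta U+h\tau-\eta_+&\le m(s-j)\theta+\omega+mV\\
&=m\nm{\bv}+m(h-j)\theta+(1-m)\omega\\
&\le m\nm{\bv}+(h-j)\tau .
\end{align*}
The last line uses \eqref{E:facts}. Thus $j\tau+\beta U\le m\nm{\bv}+\eta_+$. Since $\gamma/m=\max\{k/j,1/\beta\}$, every $S$ with $|S|\le k$ satisfies
\[
\nm{\bu_S}\le k\tau+U\le\frac\gamma m(j\tau+\beta U)\le\gamma\nm{\bv}+\frac\gamma m\eta_+ ,
\]
which is \eqref{E:key}. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:main}: we specialize Theorems \ref{T:general} and \ref{T:sharp}, whose proofs below do not use Theorem \ref{T:main}. With $s=2k$ and $j=k$ we have $m=2\epsilon=1-\delta$, and
\begin{equation}\label{E:g2k}
\gamma=\max\left\{1-\delta,\ \frac{1-\delta^2}{1+\delta^2}\right\}=\frac{1-\delta^2}{1+\delta^2}.
\end{equation}
So $2/(1-\gamma)=1+\delta^{-2}$, which proves \eqref{E:main}.

Now take $\lambda=2$ in \eqref{E:gstar}. On $(\epsilon,2\epsilon]$ the first term decreases from $\infty$ and the second increases. At $m=2\epsilon$ the second is larger, by \eqref{E:g2k}. The minimum is therefore attained where the two are equal, that is, where
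\[
\epsilon m^2-m+2\epsilon(1-\epsilon)=0 .
\]
The root below $1$ is $m=(1-\rho)/(2\epsilon)$, where $\rho=\sqrt{1-8\epsilon^2(1-\epsilon)}$. We have $\rho^2-\delta^2=\delta(1-\delta^2)$, and hence $(1+2\delta-\rho)(\rho+\delta)=(1+\delta)(\rho+\delta^2)$. It follows that
\[
\frac2{1-\gamma_*}=\frac{2(\delta+\epsilon m)}{\delta(1-m)}=\frac{(1-\delta)(1+2\delta-\rho)}{\delta(\rho-\delta)}=1+\frac{\rho}{\delta^2},
\]
which is \eqref{E:limit}. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:general}: let $\bw=\bx-\bx'$, and let $S$ attain $\sigma=\sigma_k(\bx)$. Since $\bx,\bx'\ge\mathbf0$, we have $\bu\le\bx$, so $\nm{\bu_{S^c}}\le\sigma$. Lemma \ref{L:key} gives
\[
\nm{\bu}\le\sigma+\gamma\nm{\bv}+\frac\gamma m\eta_+ .
\]
All column sums equal $d$, so $\nm{\bu}-\nm{\bv}=\eta_+-\eta_-$. Therefore $(1-\gamma)\nm{\bv}\le\sigma+(\gamma/m-1)\eta_++\eta_-$. As $\nm{\bw}=2\nm{\bv}+\eta_+-\eta_-$, we obtain
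\[
(1-\gamma)\nm{\bw}\le2\sigma+\Big(\frac{2\gamma}m-1-\gamma\Big)\eta_++(1+\gamma)\eta_-\le2\sigma+\frac{2\gamma}m(\eta_++\eta_-).
\]
Here we used $\gamma<1\le1/\beta\le\gamma/m$. This is \eqref{E:general}. The bound on $K$ follows because the solutions of \eqref{E:LP} are nonnegative (Section \ref{S:graph}). \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:ident}: statement 3) implies 1) by Theorem \ref{T:general} with $j=\lfloor s/2\rfloor$, for which $j(s-j)=\lfloor s^2/4\rfloor$. Statement 1) implies 2) because every nonnegative feasible vector solves \eqref{E:LP}. Now suppose that 3) fails.

\textbf{Case 1:} $\epsilon\ge1/2$. Take a star with two links and the one path through both. Then $\bR=[1\ \ 1]$ is an $(s,1,\epsilon)$-expander, and it is not $k$-identifiable.

\textbf{Case 2:} $\epsilon sk\ge\lfloor s^2/4\rfloor$. Take a star with $2k$ links, split into two groups of $k$. Use the $k^2$ paths made of one link from each group, so that $d=k$. Let $\Phi$ contain $p$ links of one group and $q$ of the other, with $1\le t=p+q\le s$. The ratio $\lfloor t^2/4\rfloor/t$ is nondecreasing on the positive integers, so
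\[
d|\Phi|-|N(\Phi)|=pq\le\lfloor t^2/4\rfloor\le\frac ts\lfloor s^2/4\rfloor\le\epsilon d|\Phi| .
\]
Thus $\bR$ is an $(s,k,\epsilon)$-expander. The indicator vectors of the two groups have $k$ nonzero entries each and give the same measurements. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:sharp}: call the two terms in \eqref{E:gstar} $\phi_1(m)$ and $\phi_2(m)$. On $(\epsilon,2\epsilon]$, $\phi_1$ decreases from $\infty$ to $4\epsilon/\lambda<1$, while $\phi_2$ increases and stays below $1$. So the minimum is attained and $\gamma_*<1$. In this proof $m$ denotes the minimizer. Either $\phi_1(m)=\phi_2(m)$, or $m=2\epsilon$ and $\phi_1(m)>\phi_2(m)$. With $\alpha=2\epsilon/m-1\ge0$, both cases give
\begin{equation}\label{E:opt}
\frac1\lambda=\frac{\gamma_*(m-\epsilon)}{m^2},\qquad
\alpha\left(\frac{1-\epsilon-\gamma_*\epsilon}{\delta}-\frac{\gamma_*}{m}\right)=0 .
\end{equation}
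Indeed, the first identity says that $\gamma_*=\phi_1(m)$, and the bracket vanishes when $\gamma_*=\phi_2(m)$.

\textbf{Upper bound.} Take $j=\lfloor s(1-\epsilon/m)\rfloor$, which lies in $[1,s/2]$ for large $s$. Then $\epsilon s/(s-j)\to m$, and the number $\gamma$ in \eqref{E:gamma} tends to $\gamma_*$. By Theorem \ref{T:general}, $\limsup K(s,k,\epsilon)\le2/(1-\gamma_*)$.

\textbf{Construction.} For large $s$ put
\[
n_0=\lfloor\sqrt s\rfloor,\quad n_2=\lfloor\epsilon n_0\rfloor,\quad n_1=n_0-n_2,\quad
t=\Big\lfloor\frac{\alpha s}{n_1-n_2}\Big\rfloor,\quad D=(n_1-n_2)t,\quad L=\Big\lceil\frac{\epsilon s}{m^2}\Big\rceil .
\]
Then $D\le\alpha s$, $D/s\to\alpha$ and $t=O(\sqrt s)$. In particular, $t\le L$ and $n_1\le k$ for large $s$. Define $A=L+n_2t$ and $B=n_1t+k-n_1$. Since $n_2/(n_1-n_2)\to\epsilon/\delta$,
\[
\frac As\to\frac{\epsilon}{m^2}+\frac{\alpha\epsilon}{\delta},\qquad
\frac Bs\to\frac{\alpha(1-\epsilon)}{\delta}+\frac1\lambda .
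\]
Substitute the first identity of \eqref{E:opt} and use $(m-2\epsilon)/m^2=-\alpha/m$. The limit of $(B-\gamma_*A)/s$ is then the left side of the second identity, so it is zero. Hence
\begin{equation}\label{E:ratio}
B/A\to\gamma_* .
\end{equation}
In particular, $L-D-(k-n_1)=A-B>0$ for large $s$.

Take four disjoint classes of columns $X_1,X_2,X_3,X_4$, of sizes $n_1$, $n_2$, $L$ and $L-D$. Let $d=n_1L\binom Lt$. Use the following rows, with repetitions:
\begin{enumerate}
\item $d/n_1$ copies of $\{i,l\}$, for each $i\in X_1$ and $l\in X_2$;
\item $d(n_1-n_2)/\big(n_1\binom Lt\big)$ copies of $\{i\}\cup Z$, for each $i\in X_1$ and each $t$-element set $Z\subset X_3$;
\item $d/L$ copies of $\{i,l\}$, for each $i\in X_4$ and $l\in X_3$.
\end{enumerate}
The value $t=0$ is allowed. A column in $X_1$ lies in $dn_2/n_1$ rows of type 1 and $d(n_1-n_2)/n_1$ rows of type 2. A column in $X_3$ lies in $dD/L$ rows of type 2 and $d(L-D)/L$ rows of type 3. Columns in $X_2$ and $X_4$ lie in $d$ rows of types 1 and 3, respectively. So every column has $d$ ones.

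\textbf{Expansion.} Let $|\Phi|\le s$ and $p_i=|\Phi\cap X_i|$. A row $P$ of type 2 contributes at most $|P\cap\Phi\cap X_3|$ to \eqref{E:def}. Hence
\begin{equation}\label{E:defex}
\frac{d|\Phi|-|N(\Phi)|}{d}\le\frac{p_1p_2}{n_1}+\frac{p_3(D+p_4)}{L}.
\end{equation}
If $p_1p_2>0$, then $p_1p_2/(p_1+p_2)\le n_1n_2/n_0\le\epsilon n_1$, since the left side increases in each variable. So the first term is at most $\epsilon(p_1+p_2)$. If $p_3>0$, let $p=sp_3/(p_3+p_4)$. Then $p_4\le s-p$, and
\[
\frac{p_3(D+p_4)}{p_3+p_4}\le\frac{p(D+s-p)}{s}\le\frac{(D+s)^2}{4s}\le\frac{(1+\alpha)^2s}{4}=\frac{\epsilon^2s}{m^2}\le\epsilon L .
\]
So the second term of \eqref{E:defex} is at most $\epsilon(p_3+p_4)$. The matrix is therefore an $(s,d,\epsilon)$-expander.

\textbf{Error.} Let $\bx$ equal $t$ on $X_1$, $1$ on $X_4$, and $0$ elsewhere. Let $\bx'$ equal $t$ on $X_2$, $1$ on $X_3$, and $0$ elsewhere. Every row has the same sum on both vectors, so $\bx'$ solves \eqref{E:LP} with $\by=\bR\bx$. The supports are disjoint and $\nm{\bx}=\nm{\bx'}=A$, so $\nm{\bx-\bx'}=2A$. The set formed by $X_1$ and $k-n_1$ columns of $X_4$ has size $k$, and the entries of $\bx$ on it sum to $B$. Hence $\sigma_k(\bx)\le A-B$. By \eqref{E:ratio},
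\[
K(s,k,\epsilon)\ge\frac{2A}{A-B}\to\frac{2}{1-\gamma_*},
\]
which matches the upper bound. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:signed}: note that $\Delta=3\delta-1-\frac98\delta^2-\frac2{27k}$, so $\delta>0$. We may assume $n\ge k$, by appending columns that each have $d$ rows of their own. Let $\bw=\bx-\bx'$ and $z_i=|w_i|$. Let $S$ index $k$ largest entries of $\bz$, and put $\zeta=\min_{i\in S}z_i$ and $M=\nm{\bz_{S^c}}$. Since $\bR\bw=\mathbf0$, Lemma \ref{L:flow} gives $z_i=\sum_lf_{il}$ for every $i$. We claim that
\begin{equation}\label{E:nsp}
M-\nm{\bz_S}\ge\frac{\Delta}{2\delta}M .
\end{equation}

\textbf{Case 1:} $2k\zeta\ge M$. Apply Lemma \ref{L:avg}(i) with $H=S$, $b=k$, $\theta=2\zeta$ and $g_l=z_l$. Apply Lemma \ref{L:avg}(ii) to the entries $z_i-\zeta$, $i\in S$. Together with Lemma \ref{L:flow}(a), these give
\begin{align*}
\nm{\bz_S}&\le2\zeta\,a(S)+\sum_{l\notin S}a(S,l)z_l+2\sum_{\{i,l\}\subset S}a_{il}\min\{z_i-\zeta,z_l-\zeta\}\\
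&\le\epsilon(2k\zeta+M)+2\epsilon(\nm{\bz_S}-k\zeta).
\end{align*}
So $\delta\nm{\bz_S}\le\epsilon M$. This implies \eqref{E:nsp}, because $2(\delta-\epsilon)=3\delta-1\ge\Delta$.

\textbf{Case 2:} $2k\zeta<M$. By continuity there is a $\theta>0$ such that
\[
\sum_{i\in S}p_i+\frac M\theta=2k,\qquad\text{where }p_i=\min\{1,2z_i/\theta\}.
\]
For $i\in S$ put $e_i=(z_i-\theta/2)_+$, so that $z_i=\theta p_i/2+e_i$. Let $p\in[0,1]$ be the average of the $p_i$, and let $E=\sum_{i\in S}e_i$. Then
\begin{equation}\label{E:ME}
M=\theta k(2-p),\qquad\nm{\bz_S}=\theta kp/2+E .
\end{equation}

Form a random set $H\subset S$ by including each $i$ independently with probability $p_i$. Put $g_l=(2k-|H|)z_l/M$ for $l\notin S$, and $g_l=0$ on $S\setminus H$. Then $g_l\le2k\zeta/M<1$ and $\sum_lg_l=2k-|H|$. Lemma \ref{L:avg}(i), with upper limit $1$ for the $g_l$, gives
\[
a(H)+\sum_{l\notin S}a(H,l)g_l\le2k\epsilon .
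\]
Take expectations and multiply by $\theta$. For $i\in S$,
\[
\frac\theta M\,\mathbb E\big[1_{i\in H}(2k-|H|)\big]=p_i\Big(1-\frac{1-p_i}{k(2-p)}\Big)\ge p_i\Big(1-\frac{1-p_i}{k}\Big)=:\mu_i ,
\]
and $0\le\mu_i\le p_i$. We obtain
\begin{equation}\label{E:rand}
\theta\sum_{\{i,l\}\subset S}a_{il}p_ip_l+\sum_{i\in S,\ l\notin S}\mu_ia_{il}z_l\le2k\epsilon\theta .
\end{equation}

For $i,l\in S$ with $z_l\le z_i$ we have
\[
(\mu_i+\mu_l)z_l\le2p_iz_l\le\theta p_ip_l+2\min\{e_i,e_l\}.
\]
By Lemma \ref{L:flow}(a), inequality \eqref{E:rand} and Lemma \ref{L:avg}(ii), it follows that
\[
\sum_{i\in S}\mu_iz_i=\sum_{\{i,l\}\subset S}(\mu_i+\mu_l)f_{il}+\sum_{i\in S,\ l\notin S}\mu_if_{il}\le2k\epsilon\theta+2\epsilon E .
\]
On the other hand, $\mu_i=1$ whenever $e_i>0$, and $p_i^2(1-p_i)\le4/27$. Hence
\[
\sum_{i\in S}\mu_iz_i=\frac\theta2\sum_{i\in S}\Big(p_i^2-\frac{p_i^2(1-p_i)}k\Big)+E\ge\frac\theta2\Big(kp^2-\frac4{27}\Big)+E .
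\]
Comparing the two bounds gives $\delta E\le\theta k\big(2\epsilon-\frac{p^2}2+\frac2{27k}\big)$. By \eqref{E:ME},
\[
\delta\big(M-\nm{\bz_S}\big)\ge\theta k\Big(3\delta-1-\frac{3\delta p}2+\frac{p^2}2-\frac2{27k}\Big)\ge\theta k\Delta\ge\frac{\Delta M}2 .
\]
The middle step minimizes the quadratic at $p=3\delta/2$. This proves \eqref{E:nsp}.

Finally, let $T$ attain $\sigma_k(\bx)$. From $\nm{\bx'}\le\nm{\bx}$ and the triangle inequality, $\nm{\bw_{T^c}}-\nm{\bw_T}\le2\sigma_k(\bx)$. By the choice of $S$, the left side is at least $M-\nm{\bz_S}$. So \eqref{E:nsp} gives $M\le4\delta\sigma_k(\bx)/\Delta$. It also gives $\nm{\bz_S}\le M$, and therefore $\nm{\bw}\le2M\le8\delta\sigma_k(\bx)/\Delta$. \hfill$\blacksquare$

\end{document}
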